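# Sample Amplification of Ising Models Using Anatomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sample amplification for bounded-degree Ising models on $d$ variables. An amplifier turns $n$ independent records into $n+m$ records that cannot be distinguished from independent ones. We first build an amplifier from anatomy, which rematches the values of an attribute at random within groups of records. We then prove lower bounds for all amplifiers. We show that 1) below the tree uniqueness threshold, the optimal error has order $\min\{1,m\sqrt d/n\}$ and is attained in near-linear time, so one new record costs $\Theta(\sqrt d)$ real ones, and 2) above the threshold, one new record costs $d/\mathrm{polylog}(d)$ real ones or more in the worst case, even with unlimited computation. Learning costs $\Theta(d)$ records on both sides.

## I. Introduction

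Enlarging a dataset without distorting it is a basic task in generative modeling. Axelrod, Garg, Sharan and Valiant formalized it as *sample amplification* [1]. For discrete distributions, Gaussians and many product families, amplification needs only about the square root of the number of records needed for learning [1], [2]. Tight bounds for further natural classes were left open in [1]. A square-root complexity is anticipated for exponential families in [2, Sec. 3.3], but the general bound there has a dimension-dependent constant and does not reach it.

Anatomy publishes identifying and sensitive attributes in separate tables, linked only through groups [3]. Mancuhan and Clifton trained nearest neighbor classifiers on such data by treating all matchings within a group as equally likely [4]. They observed that this recombination enlarges the training data, and that it preserves the distribution when the two parts are independent.

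Their enlarged data is not an independent sample, but we show that their idea leads to an optimal amplifier. In a graphical model, the neighbors of a variable can serve as its identifying attributes. Rematching the variable among records that agree on its neighbors then simulates a Gibbs update of the *unknown* model. Such updates repair a poor synthetic record while barely disturbing the real ones.

*We work with Ising models of bounded degree*, the standard discrete exponential family with dependent coordinates. The contributions are as follows.

1. Throughout the uniqueness regime, we give a near-linear-time amplifier with error $O(m\sqrt d/n)$, and we show that this rate is optimal.
2. Throughout the non-uniqueness regime, we show that amplification is as hard as learning, up to logarithmic factors. No computational assumption is used.
3. We conclude that the square-root law fails for exponential families in general, even with pairwise interactions and bounded parameters.

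Sections II and III cover earlier work and notation. Section IV treats the uniqueness regime, Section V treats the non-uniqueness regime, and Section VI derives the sample complexities.

## II. Related Work

Axelrod et al. gave an amplifier for product distributions that learns a model, draws synthetic records and shuffles each coordinate separately [2]. We follow their learn-then-shuffle plan. Their shuffle, however, destroys dependence between coordinates. They also proved lower bounds for product families, and Theorem 2 below is a quantitative instance of their method.

Amplification is known to be as hard as learning for some classes with exact linear constraints, namely low-rank Gaussians [2] and the classes of Bansal, Caro and Mahajan [5]. Risteski and Vuong proved computational hardness of learning to sample from certain Ising models, which also rules out efficient amplifiers for those models [6]. Their hardness holds even when the parameters are given, so it is not a bound on sample complexity. Devroye, Mehrabian and Reddad found the minimax rate for learning an Ising model on a known graph [7].

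Several of our tools are borrowed. Permuting within strata is standard in conditional independence testing [8]. The entropy factorization is due to Chen, Liu and Vigoda [9] and Blanca et al. [10], and the influence bound is a version of Weitz's self-avoiding walk argument [11]. Phase gadgets were introduced by Sly [12] and developed in [13], [14] for hardness of counting. Our use of Reed–Solomon codes recalls the cover-free families of Kautz and Singleton [15].

To our knowledge, no earlier result amplifies general bounded-degree Ising models from $O(\sqrt d)$ records, or gives an unconditional lower bound for them of larger order than $\sqrt d$.

## III. Definitions and Notations

Fix $\Delta\ge3$, $\beta>0$ and $H>0$. Positive constants $c,C$ depend only on these numbers and may change from line to line. We begin with the distributions.

**Definition 1.** Let $G=(V,E)$ have $d$ vertices and maximum degree at most $\Delta$. The class $\mathcal I(G)$ consists of the laws
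$$P(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{v\in V}h_vx_v\Big),\qquad x\in\{\pm1\}^V,$$
with $|J_{uv}|\le\beta$ and $|h_v|\le H$. The *uniqueness threshold* is $\beta_c=\operatorname{artanh}\frac1{\Delta-1}$.

The next definition gives the task.

**Definition 2** ([1]). The *amplification error* is
$$\mathrm{err}(G,n,m)=\inf_{\mathcal A}\sup_{P\in\mathcal I(G)}\mathrm{TV}\big(P^{\otimes n}\mathcal A,\,P^{\otimes(n+m)}\big),$$
where $\mathcal A$ ranges over randomized maps from $n$ records to $n+m$ records. The *amplification complexity* $n^*(d)$ is the least $n$ such that $\mathrm{err}(G,n,1)\le0.1$ for every $G$ in Definition 1.

The error is nonincreasing in $n$, because an extra record can be passed through unchanged. Our amplifier repeats the following operation.

**Definition 3.** An *anatomized update* takes a record $Y$, a block of $b\ge0$ other records and an independent set $S\subseteq V$. The *group* of $v\in S$ consists of $Y$ and the records of the block that agree with $Y$ on all neighbors of $v$. Independently for each $v\in S$, the values of attribute $v$ are permuted uniformly within its group.

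Put $\alpha=1/(1+e^{2(\beta\Delta+H)})$. Under $P\in\mathcal I(G)$, each value of a variable has probability at least $\alpha$, given any values of other variables. The Gibbs kernel $\Gamma_S$ resamples the variables in $S$ from $P$, given the rest. For every law $\mu$, the chain rule gives
$$\mathrm{KL}(\mu\|P)=\mathrm{KL}(\mu\|\mu\Gamma_S)+\mathrm{KL}(\mu\Gamma_S\|P).\tag{1}$$
We fix a proper coloring of $G$ with $\Delta+1$ colors.

The Hellinger metric $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{\mathrm{KL}}$. Its square is jointly convex, subadditive over products, and nonincreasing under Markov kernels. We write $|u|$ for the Euclidean norm of a vector.

## IV. Error Bounds of the Anatomized Amplifier

In this section we prove four lemmas, then the upper bound, and last the matching lower bound. We use one published result.

**Fact 1** ([10, Theorem 1.7]). *Suppose that, under every conditioning of $P\in\mathcal I(G)$ on some variables, the matrix with entries $\mathbf 1_{u\ne v}[P(x_v=a'\mid x_u=a)-P(x_v=a')]$ has largest eigenvalue at most $\eta$. Then, for every law $\mu$ and all probability weights $(w_S)_{S\subseteq V}$,*
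$$\Big(\min_v\sum_{S\ni v}w_S\Big)\mathrm{KL}(\mu\|P)\le C(\alpha,\eta,\Delta)\sum_Sw_S\,\mathrm{KL}(\mu\|\mu\Gamma_S).$$

**Lemma 1.** *Let $\beta<\beta_c$, and let $S$ be a uniformly random color class. There is a constant $\rho<1$ such that, for all $P\in\mathcal I(G)$ and all $\mu$,*
$$\mathbb E\,\mathrm{KL}(\mu\Gamma_S\|P)\le\rho\,\mathrm{KL}(\mu\|P),\qquad \mathrm{KL}(\mu\|P)\le C\sum_v\mathrm{KL}(\mu\|\mu\Gamma_{\{v\}}).$$

*Proof.* Let $\Psi(u,v)=P(x_v=1\mid x_u=1)-P(x_v=1\mid x_u=-1)$. We claim that, for arbitrary fields, $|\Psi(u,v)|$ is at most the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $u$ to $v$.

This is clear for $u=v$. Otherwise, conditioning on $x_u=\pm1$ gives models on $G-u$ with fields $h_w\pm J_{uw}$ at the neighbors $w$ of $u$. Switch these fields one at a time. The switch at $w$ changes $P(x_w=1)$ by at most $\tanh\beta$ and preserves the law given $x_w$. It therefore changes $P(x_v=1)$ by at most $\tanh\beta$ times $|\Psi(w,v)|$, computed in a model on $G-u$. Induction proves the claim.

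Conditioning only deletes vertices and changes fields. Hence the matrix in Fact 1 has absolute row sums at most $2\sum_{i\ge1}\Delta(\Delta-1)^{i-1}\tanh^i\beta<\infty$. Uniform weights on the color classes, together with (1), give the first inequality. Uniform weights on single vertices give the second. ∎

The next lemma is the main step. It says that an anatomized update applies the true Gibbs kernel to $Y$ and returns a block that still looks fresh.

**Lemma 2.** *Let $Y\sim\mu$ be independent of a block with law $P^{\otimes b}$. The joint law $Q$ after an anatomized update on $S$ satisfies*
$$\mathrm{KL}\big(Q\,\|\,\mu\Gamma_S\otimes P^{\otimes b}\big)\le\frac{\mathrm{KL}(\mu\|\mu\Gamma_S)}{\alpha^{\Delta+1}(b+1)}.$$

*Proof.* The entries outside $S$ have the same joint law on both sides, so we condition on them. This fixes the groups and their sizes $g_v$. Under the reference law, all remaining entries are independent, and the entries of attribute $v$ in its group equal $1$ with a common probability $p_v$.

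Under both laws, the entries outside the groups have the same distribution and are independent of those inside. Under both laws, the arrangement inside the groups is uniform given the number of ones in each group. The conditional divergence is therefore the divergence between the two vectors of counts.

Order $S$. Let $q_v$ be the probability under $\mu$ that $Y_v=1$, given the entries of $Y$ outside $S$ and its earlier entries in $S$. By the chain rule and convexity, the divergence in the lemma is at most
$$\sum_{v\in S}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_v)*\mathrm{Bin}(g_v-1,p_v)\,\|\,\mathrm{Bin}(g_v,p_v)\big).$$
Dropping subscripts, the likelihood ratio at count $w$ is $1+\frac{(q-p)(w-gp)}{gp(1-p)}$. Since $\mathrm{KL}\le\chi^2$, each divergence in the sum is at most
$$\frac{(q-p)^2}{gp(1-p)}\le\frac{\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))}{\alpha g}.$$
Here we used Pinsker's inequality and $p(1-p)\ge\alpha/2$.

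Given $Y$, the variable $g_v-1$ is binomial with $b$ trials and success probability at least $\alpha^\Delta$. Thus $\mathbb E[1/g_v\mid Y]\le1/((b+1)\alpha^\Delta)$. Finally, the chain rule gives $\sum_v\mathbb E\,\mathrm{KL}(\mathrm{Ber}(q_v)\|\mathrm{Ber}(p_v))=\mathrm{KL}(\mu\|\mu\Gamma_S)$. ∎

To *repair* $Y$ with $l$ real records, form disjoint blocks of sizes $b_i=\lfloor l/(i(i+1))\rfloor$ for $i\ge1$. At step $i$, apply an anatomized update to $Y$ and block $i$, using a fresh random color class. Steps with empty blocks do nothing, so the procedure is finite.

**Lemma 3.** *Let $\beta<\beta_c$. If the input of the repair has law $\mu_0\otimes P^{\otimes l}$, then its output law $Q$ satisfies*
$$\mathrm{Hel}^2\big(Q,P^{\otimes(l+1)}\big)\le C\,\mathrm{KL}(\mu_0\|P)/l.$$

*Proof.* Condition on the color classes $S_1,S_2,\dots$. Put $\mu_i=\mu_{i-1}\Gamma_{S_i}$ and $D_i=\mathrm{KL}(\mu_i\|P)$. Let $Q_i$ be the law of all records after $i$ steps. The triangle inequality, data processing, Lemma 2 and (1) give
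$$\mathrm{Hel}(Q_i,\mu_i\otimes P^{\otimes l})\le\mathrm{Hel}(Q_{i-1},\mu_{i-1}\otimes P^{\otimes l})+\sqrt{CD_{i-1}/(b_i+1)}.$$
By Lemma 1, $\mathbb ED_i\le\rho^iD_0$. Sum over the steps and average over the color classes, using convexity of $\mathrm{Hel}^2$ and Minkowski's inequality. For every large $I$,
$$\mathrm{Hel}(Q,P^{\otimes(l+1)})\le\sum_{i=1}^I\sqrt{C\rho^{i-1}i(i+1)D_0/l}+\sqrt{\rho^ID_0}.$$
Let $I\to\infty$. The series converges. ∎

We also need a rough model from which to draw $Y$.

**Lemma 4.** *Let $\beta<\beta_c$. From $n_1\ge1$ records, one can compute in time $O(n_1d)$ a model $\hat P\in\mathcal I(G)$ with $\mathbb E\,\mathrm{KL}(\hat P\|P)\le Cd/n_1$.*

*Proof.* For a pattern $y$ on the neighbors of $v$, let
$$f_v(y)=h_v+\sum_uJ_{uv}y_u=\operatorname{artanh}\mathbb E[x_v\mid y].$$
Estimate the conditional mean by its sample average, or by zero if $y$ is unseen, and clip it to $[2\alpha-1,1-2\alpha]$. If $y$ occurs $N$ times, the mean squared error is at most $2/(N+1)$. This has expectation at most $C/n_1$.

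The function $\operatorname{artanh}$ is Lipschitz on the clipping interval. Moreover, $h_v$ and $J_{uv}$ are the uniform averages of $f_v(y)$ and $y_uf_v(y)$ over $y$. Each parameter is therefore estimated with mean squared error $C/n_1$, and we clip it to its allowed range.

Let $\hat f_v$ be the local field of the resulting model. Then $\mathrm{KL}(\hat P\|\hat P\Gamma_{\{v\}})\le\frac12\max_y(\hat f_v(y)-f_v(y))^2$. The second inequality of Lemma 1 completes the proof. ∎

**Theorem 1** (Error of the anatomized amplifier). *If $\beta<\beta_c$, then $\mathrm{err}(G,n,m)\le Cm\sqrt d/n$ for all $G,n,m$. The bound is attained with $O(nd+md\log(nd))$ arithmetic operations.*

*Proof.* The bound is trivial for $n<2m$. Otherwise, compute $\hat P$ from the first $n_1=\lfloor n/2\rfloor$ records, and draw $m$ independent records from $\hat P$. Repair each with its own $l=\lfloor(n-n_1)/m\rfloor\ge n/(4m)$ unused real records. Output all $n+m$ records.

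The first $n_1$ records are unchanged. Given them, the $m$ repairs are independent. By subadditivity and Lemmas 3 and 4, the error is at most
$$\mathbb E\sqrt{Cm\,\mathrm{KL}(\hat P\|P)/l}\le Cm\sqrt d/n.$$

To sample efficiently, start from the uniform law, whose divergence from $\hat P$ is at most $Cd$. By Lemma 1, $O(\log(nd))$ Gibbs updates of $\hat P$ on random color classes reach total variation distance $1/n$. This adds $m/n$ to the error. Each real record enters at most one anatomized update, so the repairs cost $O(nd)$. ∎

The rate is already optimal when all couplings vanish.

**Theorem 2.** *For all $\beta$, $G$ and $1\le m\le n$, we have $\mathrm{err}(G,n,m)\ge\min\{1/2,\,cm\sqrt d/n\}$.*

*Proof.* By monotonicity we may assume that $n$ is even. Take independent coordinates with means $\pm\theta$, where the signs are uniform and $\theta=\min\{1/4,\tanh H\}/\sqrt n$. Let $\pi_i$ be the probability that majority vote on $i$ records finds a given sign. This rule is Bayes optimal, so $\pi_i$ is nondecreasing. Pinsker's inequality gives $\pi_{2n}\le3/4$. For $n\le2i\le2n$,
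$$\pi_{2i+1}-\pi_{2i}=\frac\theta2\binom{2i}{i}\Big(\frac{1-\theta^2}4\Big)^i\ge\frac cn.$$
Thus $\delta:=\pi_{n+m}-\pi_n\ge cm/n$.

On $n+m$ real records, the number of correct majority votes has law $\mathrm{Bin}(d,\pi_{n+m})$. Given $n$ records, the signs are independent. The number of correct guesses of any rule based on these records is therefore stochastically dominated by $\mathrm{Bin}(d,\pi_n)$. This includes majority vote on amplified records.

It remains to compare upper tails. If $\delta\sqrt d\ge2$, Chebyshev's inequality at the midpoint gives a gap of $1/2$. Otherwise, take $j=\lceil d\pi_n\rceil$. For $x\in[\pi_n,\pi_{n+m}]$, Stirling's formula gives
$$\tfrac{\partial}{\partial x}\Pr[\mathrm{Bin}(d,x)\ge j]=d\Pr[\mathrm{Bin}(d-1,x)=j-1]\ge c\sqrt d.$$
The gap is then at least $c\delta\sqrt d$. ∎

## V. Amplification Error Above the Uniqueness Threshold

In this section $\beta>\beta_c$. We construct a family of hard models, establish its properties, and then prove the lower bound.

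Let $k$ be a sufficiently large integer and $K=2^k$. Identify the field $\mathbb F_K$ with $\mathbb F_2^k$. A *codeword* $\mathbf c\in\mathbb F_K^k$ lists the values of a polynomial of degree at most two at $k$ fixed distinct points. It *uses* the *symbols* $(j,\mathbf c_j)$. There are $K^3$ codewords, each symbol is used by $K^2$ of them, and distinct codewords share at most two symbols. A *table* $t$ is a set of forbidden symbols. A codeword is *good* if it uses no forbidden symbol.

The idea is that each record carries a random good codeword. There will be far more than $n^2$ good codewords, so an amplifier cannot repeat one. Any new codeword uses many symbols that the amplifier has not seen, and one of these is probably forbidden.

Two obstacles arise in an Ising model. Bounded couplings cannot enforce constraints on individual variables, so we store bits in the phases of gadgets. Large fields are easy to estimate, so we spread the table over many small fields by a Fourier transform.

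### A. Circuit and Gadgets

Write $\chi_a(z)=(-1)^{\langle a,z\rangle}$. Our circuit has $\pm1$-valued wires. Its $3k$ input wires encode the polynomial. Each other wire is defined by one gate, as a product of zero, one or two distinct earlier wires.

For an arbitrary assignment $s$ to the wires, let $\sigma_\gamma(s)$ be the product of all wires of gate $\gamma$, including its output. The gate is *violated* if $\sigma_\gamma(s)=-1$. An assignment is determined by its inputs and its set of violated gates. We identify assignments without violations with codewords.

**Lemma 5.** *There is such a circuit with $M=O(k^2K)$ gates in which every wire occurs in at most $k^2$ gates. It has leaf wires $s_{j,z}$, for $j\le k$ and $z\in\mathbb F_2^k$, with correct values $\chi_{\mathbf c_j}(z)$. If $s$ violates $r$ gates and $\hat s_j(a)=K^{-1}\sum_zs_{j,z}\chi_a(z)$, then*
$$\sum_{j,a}|\hat s_j(a)|\le k(r+1).$$

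*Proof.* Each bit of $\mathbf c_j$ is $\mathbb F_2$-linear in the input bits, so its sign is computed by a chain of at most $3k+1$ gates.

For each $j$, build a binary tree of depth $k$ whose node $z$ holds wires $u_z,w_{z,1},\dots,w_{z,k}$. At the root, $u=1$ and the wires $w$ copy the $k$ signs of $\mathbf c_j$. Each child copies the wires $w$ of its parent. Set $u_{z0}=u_z$ and $u_{z1}=u_zw_{z,i+1}$, where $i$ is the depth of $z$. The leaf wires are the $u_z$ at depth $k$.

Suppose tree $j$ contains $r_j$ violated gates. Mark all proper ancestors of the nodes whose wires these gates define. At most $kr_j$ nodes are marked, so the leaves split into at most $kr_j+1$ maximal unmarked subtrees. The leaves of each such subtree form a subcube on which $z\mapsto s_{j,z}$ is a character up to sign. A character times the indicator of a subcube has Fourier $\ell_1$ norm one. Summing over subtrees and over $j$ proves the bound. ∎

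Each wire will be represented by a copy of the following gadget. Fix $\beta'\in(\beta_c,\beta]$ with $e^{-2\beta'}$ rational.

**Fact 2** ([14, Definitions 6–7 and Lemma 9], restricted to the positive terminals). *There are $0<q^-<q^+<1$ with the following property. For all $T$ and $\varepsilon>0$, some graph with $\mathrm{poly}(T,1/\varepsilon)$ vertices and degree at most $\Delta$ has $T$ terminals of degree at most $\Delta-1$. With all couplings $-\beta'$ and no fields, the law of its terminals is pointwise within a factor $e^{\pm\varepsilon}$ of $\frac12\mathrm{Ber}(q^+)^{\otimes T}+\frac12\mathrm{Ber}(q^-)^{\otimes T}$.*

This law is invariant under a global flip. Comparing the two constant configurations as $T\to\infty$ gives $q^++q^-=1$. With $q=2q^+-1$, the terminal law is therefore
$$e^{\phi(\tau)}\cdot\frac12\sum_{s=\pm1}\prod_{i=1}^T\frac{1+qs\tau_i}2,\qquad|\phi|\le\varepsilon,\quad\phi(-\tau)=\phi(\tau).\tag{2}$$
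Gates will be represented by weak parity interactions, which we call *links*.

**Lemma 6.** *There is a constant $\kappa\in(0,1)$ such that, for $g=1,2,3$, a factor proportional to $1+\kappa x_1\cdots x_g$ can be imposed on $g$ given vertices within the bounds $\beta$ and $H$. This adds at most one edge at each given vertex. It also adds at most seven vertices of degree three, which are summed out.*

*Proof.* For small $\kappa$, a field handles $g=1$ and an edge handles $g=2$.

For $g=3$, join each $x_i$ to a new vertex $a_i$ with coupling $\beta$. Write $e_1(a)=\sum_ia_i$ and $e_2(a)=\sum_{i<j}a_ia_j$. Join all $a_i$, with a small coupling $J<0$, to a center with field $H$. Summing out the center gives
$$2\cosh(H+Je_1(a))\propto\exp\big(c_1e_1(a)+c_2e_2(a)+c_3a_1a_2a_3\big).$$
All three coefficients tend to zero with $J$. The coefficient $c_3$ is one eighth of a third difference with step $2J$. Thus $c_3=J^3(\ln\cosh)'''(\zeta)$ for some $\zeta$ near $H$, and $c_3>0$. Cancel $c_1$ by fields on the $a_i$.

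To cancel $c_2$, join each $a_i$ to a new vertex $b_i$ with coupling $\beta$, and join the $b_i$ in a triangle with coupling $J'$. Since $e_2$ takes only two values, the triangle has weight proportional to $1+\lambda e_2(b)$, where $\lambda$ is continuous in $J'$ and has its sign. Summing out $b$ gives $1+\lambda\tanh^2(\beta)e_2(a)$. For small $J$, some $|J'|\le\beta$ makes this proportional to $e^{-c_2e_2(a)}$.

Summing out $a$ now leaves $1+\kappa x_1x_2x_3$ with $\kappa=\tanh(c_3)\tanh^3\beta$. ∎

### B. The Hard Models

Set
$$A=10k,\qquad W=R=k^4,\qquad T=k^7,\qquad\varepsilon=k^{-8}.$$
Take one gadget per wire. For each gate add $W$ links, each using a fresh terminal from the gadget of every wire of that gate. In each leaf gadget, call $R$ further terminals *probes*. This is possible because $k^2W+R\le T$. The resulting graph $G_k$ has degree at most $\Delta$ and at most $k^CK$ vertices. Only the fields $\xi_i$ on the probes will depend on the table.

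Sum out the non-terminal vertices, and keep the mixture index in (2) as a latent value $s_w$ for each wire $w$. Let $w(i)$ be the wire of terminal $i$, and put $y_i=s_{w(i)}\tau_i$. Since $\phi$ is even, the joint law is
$$P_t(s,y)\propto\prod_i\frac{1+qy_i}2\;\prod_we^{\phi(y_w)}\prod_{\text{links }L}\Big(1+\kappa\,\sigma_{\gamma(L)}(s)\prod_{i\in L}y_i\Big)\;e^{\langle\xi s,y\rangle}.\tag{3}$$
Here $y_w$ lists the terminals of $w$, $\gamma(L)$ is the gate of $L$, and $(\xi s)_i=\xi_is_{w(i)}$.

Given $\tau$, the laws of the non-terminal vertices and of $s$ do not depend on $\xi$. We can thus convert between Ising records and records $(s,y)$ without knowing the table. It suffices to prove the lower bound for the laws (3).

Let $\nu$ be the law of $y$ in (3) when $s$ is a codeword and $\xi=0$. It is the same for every codeword. Write $\bar y=\mathbb E_\nu y$.

**Fact 3** ([16]; [17, Proposition 8.34]). *Consider a positive law on a finite product space. Let $B_{ij}$ be the largest total variation change in the conditional law of site $i$ caused by changing site $j$ alone. Suppose that the row sums of $B$ are below one. If changing site $i$ changes $f$ by at most $\delta_i$, then $\operatorname{Var}f\le\frac14\delta^\top(I-B)^{-1}\delta$.*

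**Lemma 7.** *Every probe has $\bar y_i\ge q/2$. Every vector $u$ supported on probes satisfies*
$$1\le\mathbb E_\nu e^{\langle u,y-\bar y\rangle}\le e^{|u|^2}.$$

*Proof.* Given all other terminals, a probe has mean at least $e^{-2\varepsilon}(1+q)-1\ge q/2$. The left inequality is Jensen's.

Tilt $\nu$ by $e^{\lambda\langle u,y\rangle}$. Treat the terminals of each link as one site, and each remaining terminal as one site. Without the factors $e^\phi$, the sites are independent. With them, the conditional law of a site changes by a factor within $e^{\pm6\varepsilon}$. It depends only on the at most $3T$ sites that share a gadget with it.

The row and column sums of $B$ are thus at most $36\varepsilon T\le1/2$, so $\|(I-B)^{-1}\|_2\le2$. Fact 3 gives $\operatorname{Var}\langle u,y\rangle\le2|u|^2$ for every $\lambda$. This variance is the second derivative of the log moment generating function. Integrating twice proves the bound. ∎

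We now choose the fields. For each symbol define
$$F_{j,a}=\frac1{KR}\sum_z\chi_a(z)\sum_{i\text{ probe of }(j,z)}\frac{\tau_i}{\bar y_i},\qquad\text{and set}\qquad\sum_i\xi_i\tau_i=-A\sum_{(j,a)\in t}F_{j,a}.$$
By Parseval's identity and $|t|\le kK$,
$$|\xi|^2\le\frac{4A^2k}{Rq^2}\le\min\{1,H^2\}.$$
All these models therefore belong to $\mathcal I(G_k)$. Substituting $\tau_i=s_{w(i)}y_i$ gives
$$F_{j,a}=\hat s_j(a)+\eta_{j,a},\qquad\langle\xi s,y\rangle=-A\sum_{(j,a)\in t}\hat s_j(a)+\langle\xi s,y-\bar y\rangle.\tag{4}$$
For fixed $s$, the noise $\eta_{j,a}$ is a linear form in $y-\bar y$. Its coefficient vector has squared norm at most $4/(KRq^2)\le1/K$. If $s$ is the codeword $\mathbf c$, then $\hat s_j(a)=\mathbf 1\{\mathbf c_j=a\}$.

Call $t$ *regular* if it has at least $K^3/(2k^2)$ good codewords. Let $\bar P_t$ be $P_t$ conditioned on $s$ being a codeword.

**Lemma 8.** *If $t$ is regular, then $s$ is a good codeword with $P_t$-probability at least $1-2K^{-10}$. Under both $P_t$ and $\bar P_t$, each codeword has probability at most $6k^2/K^3$.*

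*Proof.* Let $Z(s)$ be the right side of (3), summed over $y$ and divided by the normalizer of $\nu$. By (4) and Lemma 7, a good codeword has $1\le Z(s)\le e$. All other codewords together have weight at most $K^3e^{1-A}\le K^{-10}$.

Suppose $s$ violates $r\ge1$ gates. Remove the factors $e^\phi$ of the at most $3r$ wires in those gates, at a cost of $e^{3\varepsilon r}$. The terminals of each link of a violated gate can now be summed separately. A link on $g$ terminals contributes $1-\kappa q^g$, against $1+\kappa q^g$ if its sign were positive. Make all these signs positive and restore the removed factors. By (4) and Lemmas 5 and 7,
$$Z(s)\le e^{6\varepsilon r}(1-\kappa q^3)^{Wr}\,\mathbb E_\nu e^{\langle\xi s,y\rangle}\le\exp\big(6\varepsilon r-\kappa q^3k^4r+10k^2(r+1)+1\big).$$
There are at most $K^3M^r$ such assignments, and $\ln M=O(k)$. Their total weight over all $r\ge1$ is at most $K^{-10}$. The good codewords have total weight at least $K^3/(2k^2)\ge1$, and both claims follow. ∎

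### C. The Lower Bound

**Theorem 3** (Impossibility of amplification). *Let $\beta>\beta_c$. For each large $d$, there is a graph $G$ with $d$ vertices and degree at most $\Delta$ such that*
$$\mathrm{err}(G,n,1)\ge1-o(1)\qquad\text{for all }n\le d/(\log d)^C.$$

*Proof.* We prove this for $G_k$ and $n=\lfloor K/k^4\rfloor$. The theorem then follows by taking the largest $k$ with $k^CK\le d$, padding with isolated vertices of zero field, and using monotonicity in $n$.

*The prior.* Forbid each symbol independently with probability $p=(\ln k)/k$. The number of good codewords has mean $K^3(1-p)^k\ge K^3/k^2$. Its variance is at most the number of ordered pairs of codewords that share a symbol, which is at most $kK^5$. By Chebyshev's inequality, $t$ is regular with probability at least $1-4k^5/K$.

*The test.* Accept $n+1$ records if they carry distinct good codewords. For regular $t$, Lemma 8 shows that real records are rejected with probability at most
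$$2(n+1)K^{-10}+6(n+1)^2k^2/K^3=o(1).$$
We show that the output of any amplifier is accepted with probability $o(1)$, averaged over $t$. We may fix the amplifier's random bits. By Lemma 8, we may also draw its input $\omega=(\omega_1,\dots,\omega_n)$ from $\bar P_t^{\otimes n}$, at a cost of $o(1)$.

A symbol is *seen* if some input codeword uses it. Call $(t,\omega)$ *typical* if $t$ is regular and the following hold.

- **(a)** Every codeword absent from the input uses at least $k/2$ unseen symbols.
- **(b)** If $t'$ is obtained from $t$ by forbidding one more symbol, and that symbol is unseen, then $\bar P_{t'}^{\otimes n}(\omega)\ge\frac12\bar P_t^{\otimes n}(\omega)$.

Fix a regular $t$. We check that each condition fails with probability $o(1)$.

*Condition (a).* If an absent codeword uses more than $k/2$ seen symbols, then more than $k/4$ input records share a symbol with it. By Lemma 8, each record does so with probability at most $kK^2\cdot6k^2/K^3=6k^3/K$. A union bound gives failure probability at most
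$$K^3(6nk^3/K)^{k/4}\le8^k(6/k)^{k/4}=o(1).$$

*Condition (b).* Fix $(j,a)\notin t$, and write $F=F_{j,a}$ and $\eta=\eta_{j,a}$. Expectations are under $\bar P_t$. Given $s$, the density of $y$ with respect to $\nu$ is at most $e^{\langle\xi s,y-\bar y\rangle}$, by the left inequality in Lemma 7. The right inequality then gives
$$\mathbb Ee^{\lambda\eta}\le e^{2\lambda^2/K+2}\qquad\text{for all real }\lambda.$$
Hence $\Pr(|\eta|>x)\le2e^2e^{-Kx^2/8}$. By the usual subgaussian equivalences [18, Sections 2.5–2.6], the centered variable $\eta^\circ=\eta-\mathbb E\eta$ satisfies $\mathbb Ee^{\lambda\eta^\circ}\le e^{C\lambda^2/K}$.

By (4), $F\ge\eta$ on all codewords, with equality on those that do not use $(j,a)$. So if $(j,a)$ is unseen and $t'=t\cup\{(j,a)\}$, then
$$\frac{\bar P_{t'}^{\otimes n}(\omega)}{\bar P_t^{\otimes n}(\omega)}=\prod_{i=1}^n\frac{e^{-A\eta(\omega_i)}}{\mathbb Ee^{-AF}}\ge\exp\Big(-A\sum_{i=1}^n\eta^\circ(\omega_i)-\frac{CnA^2}K\Big).$$
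We have $nA^2/K\le100/k^2$. A Chernoff bound therefore shows that $A\sum_i\eta^\circ(\omega_i)>1/2$ has probability at most $e^{-ck^2}$. Outside this event, the right side exceeds $1/2$. A union bound over the $kK$ symbols gives failure probability $o(1)$.

*Switching tables.* Let $\hat{\mathbf c}(\omega)$ be the first output codeword absent from the input, if there is one. It depends only on $\omega$. If the test accepts, then $\hat{\mathbf c}(\omega)$ exists and is good.

Let $\mathcal E$ be the set of typical pairs $(t,\omega)$ for which $\hat{\mathbf c}(\omega)$ exists and is good. For each such pair, (a) gives at least $k/2$ unseen symbols of $\hat{\mathbf c}(\omega)$. Forbid any one of them to obtain $t'$. The prior probability is multiplied by $p/(1-p)$, so (b) gives
$$\Pr(t',\omega)\ge\frac p2\Pr(t,\omega).$$
The pair $(t',\omega)$ determines the added symbol, since it is the only symbol of $\hat{\mathbf c}(\omega)$ in $t'$. All pairs obtained in this way are thus distinct, and
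$$1\ge\frac k2\cdot\frac p2\,\Pr(\mathcal E).$$
The test accepts the amplified records with probability at most $4/\ln k+o(1)$. For some table, the two acceptance probabilities therefore differ by $1-o(1)$. ∎

## VI. Sample Complexity of Amplification

We now compare amplification with learning. An Ising model on a known graph can be learned with expected total variation error $O(\sqrt{(d+|E|)/n})$, and order $d$ records are needed already for product distributions [7].

**Corollary 1.** *If $\beta<\beta_c$, then $n^*(d)=\Theta(\sqrt d)$. If $\beta>\beta_c$, then $d/(\log d)^C\le n^*(d)\le Cd$ for large $d$.*

*Proof.* Theorems 1 and 2 give the first claim. Theorem 3 gives the lower bound in the second. For the upper bound, append one draw from the estimate of [7]. The amplification error then equals the expected estimation error. ∎

**Table I. Summary of the results**

| | $\beta<\beta_c$ | $\beta>\beta_c$ |
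|---|---|---|
| Records needed to learn [7] | $\Theta(d)$ | $\Theta(d)$ |
| Records needed to add one record | $\Theta(\sqrt d)$ | $d$, up to logarithmic factors |
| Worst-case error for $m=1$ and $\sqrt d\le n\le d/(\log d)^C$ | $\Theta(\sqrt d/n)$ | $1-o(1)$ |

The class $\mathcal I(G)$ is an exponential family of dimension $O(d)$ with bounded parameters. Hence no bound of order $D^{1-c}$, for fixed $c>0$, holds for the amplification complexity of all $D$-dimensional exponential families.

## VII. Conclusion

Random rematching within anatomy groups gives an optimal and efficient amplifier for bounded-degree Ising models in the uniqueness regime. Beyond that regime, no amplifier improves on learning by more than logarithmic factors in the worst case. The tree uniqueness threshold, familiar as a computational boundary, is thus also the statistical boundary for the square-root law of sample amplification.

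The analysis assumes a known graph and bounded fields, and the hard models use nonzero fields. The critical case $\beta=\beta_c$ and the exact logarithmic factor above it remain open.
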